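# General Contract Design with Predictions: The Exact Approximation Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal holds predictions about an agent's actions, and all outcome rewards lie in $[1,R]$. Among linear contracts, she can be nearly optimal under accurate predictions and keep a bounded ratio under arbitrary ones. We determine how far this extends when she offers one general contract, possibly drawn at random, and competes with the optimal general contract. Our worst case ranges over finite instances of every size, with no cap on payments.

Without predictions, the best ratio is the number $\rho\sim\ln R$ solving $(\rho-1)e^{\rho}=R-1$. Any algorithm that beats $\rho$ on exact predictions has unbounded expected losses on inexact ones, already with three outcomes. We then suppose that every cost and outcome probability is correct within a known factor $\gamma$. For all $\gamma$ and $R$, allowing dominated actions, we find the optimal ratio exactly. It reaches $\rho$ at $\gamma=1+(1+o(1))\ln^2R/(2R)$, and beyond this point predictions have no worst-case value. For $R=10^4$, a guaranteed accuracy of $0.25\%$ is too weak to help.

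## 1 Introduction

In a principal-agent problem, an agent takes a costly hidden action, and the principal pays him according to the outcome. With full knowledge of the costs and outcome distributions, she can find her best contract by linear programming. In practice she has only estimates.

Anonymous (2027) studies such estimates in the framework of algorithms with predictions. That work considers linear contracts and rewards in $[1,R]$. Its algorithms are consistent: their ratio tends to 1 as the multiplicative error $\gamma$ tends to 1. They are also robust: their ratio never exceeds $R$. The error-dependent bounds are informative for $\gamma-1=O(1/R)$, and the extension to richer contracts and other predictions is left open.

We settle this extension for general contracts with predicted costs and outcome distributions. The new difficulty is that a general contract can pay heavily on an outcome that identifies one particular action. Such a payment is dangerous if the outcome's probability is mispredicted. It is also useless if the principal cannot tell which action to target.

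Our results are as follows:

- **Consistency and robustness are incompatible.** A lottery that ignores the predictions has ratio $\rho$, where $(\rho-1)e^\rho=R-1$. Every algorithm with consistency below $\rho$ has worst-case expected losses that grow at least linearly in $\gamma$ (Theorem 1).

- **The optimal ratio under a known error bound has an exact formula.** Write $Q=R-1$. Over all finite instances, including those with dominated actions, the best ratio of a randomized algorithm is the maximum of $(1+v)/(1+x)$ over $0\le x\le v\le Q$ subject to
$$v\le x\Big(1+\ln\frac Qx\Big),\qquad Q-\gamma^2(Q-v)\le x\Big(1+\ln\frac{Q-\gamma^{-6}(Q-v)}{x}\Big).$$
We give an algorithm that solves one linear program per action (Theorem 2) and a matching lower bound (Theorem 3).

- **Very accurate predictions can be worthless.** Let $D=(\gamma^2-1)Q$. As $D,R\to\infty$, the optimal ratio is asymptotic to $(1/D+1/\ln R)^{-1}$. It equals $\rho$ exactly once $\gamma$ reaches a threshold $1+(1+o(1))\ln^2R/(2R)$ (Corollary 1). An error of this size makes predictions worthless even when dominated actions are excluded (Proposition 2).

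### 1.1 Related Works

**Algorithms with Predictions.** Xu & Lu (2022) study mechanism design with predictions and bounded values. For randomized auctions, Caragiannis & Kalantzis (2024) find the exact trade-off between consistency and robustness. There, better consistency costs a finite amount of robustness. Theorem 1 shows that general contracts admit no such trade-off.

**Contracts under Uncertainty.** The closest lower bound is due to Bernasconi et al. (2024). With known outcome distributions and costs in a set of diameter $\delta$, they show that the worst-case additive regret is $\Theta(\sqrt\delta)$, even for menus of randomized contracts. For an agent who may play any $\delta$-best response, Bacchiocchi et al. (2025) prove the tight guarantee $\mathrm{OPT}-2\sqrt\delta+\delta$. These additive bounds explain the square-root behavior of our ratio at very small errors. They do not give the multiplicative ratio, its linear growth at larger errors, or its saturation.

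Chen et al. (2024) show that bounded contracts cannot approximate the optimal contract within a constant factor. Theorem 1 rests on the same phenomenon of large payments on rare informative outcomes, whose importance goes back to Mirrlees (1999). It adds randomization, the exact threshold $\rho$, and a loss bound at every finite error.

**Borrowed Tools.** Our ladders are equal-revenue instances of the kind used by Dütting et al. (2019). Moving a contract toward the reward vector is a standard way to make it robust (Dütting et al., 2021). A log-uniform retained share, analyzed by integrating the agent's utility, appears in work on randomized linear contracts (Peng & Tang, 2024; Kambhampati et al., 2025). The constant $\rho$ is also the optimal ratio in one-way trading (El-Yaniv et al., 2001). We regard Proposition 1 as an adaptation of these ideas. The main new ingredients are the linear program of Section 4 and the construction of Section 5.

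## 2 Setup

Fix $R>1$. There are finitely many outcomes $o$, with known rewards $r_o\in[1,R]$. Different outcomes may have equal rewards. An instance $I=(F,c)$ has finitely many actions. Action $i$ costs $c_i\in[0,R]$ and produces outcome $o$ with probability $F_{io}$. One action has zero cost.

It is convenient to subtract the sure reward of 1. We write
$$Q=R-1,\qquad y_o=r_o-1,\qquad q_i=\sum_oF_{io}y_o,\qquad w_i=q_i-c_i .$$

**Contract.** A contract is a vector $t\ge0$. It pays action $i$ the expected amount $T_i=\sum_oF_{io}t_o$. The agent maximizes his utility $T_i-c_i$ and breaks ties in favor of the principal.

**Profit of the Principal.** If the agent chooses $i$, the profit is $1+q_i-T_i$. We call $q_i-T_i$ the *net profit*. The agent's utility $U$ is nonnegative because of the zero-cost action, so
$$\text{net profit}=w_i-U\le w_i\le Q. \tag{1}$$
Let $\mathrm{OPT}(I)\in[1,R]$ be the largest profit of any contract.

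An action is *dominated* if another action has weakly higher expected reward and weakly lower cost. Anonymous (2027) excludes dominated actions, which is harmless for linear contracts. With general contracts, a dominated action can be the most profitable one to incentivize. We therefore allow them unless stated otherwise.

### 2.1 Prediction

A prediction is an instance $\hat I=(\hat F,\hat c)$ with the same actions and outcomes. Hats denote quantities computed from it.

**Definition 1 (Prediction Error).** *The error is at most $\gamma\ge1$ if $\hat F_{io}/\gamma\le F_{io}\le\gamma\hat F_{io}$ and $\hat c_i/\gamma\le c_i\le\gamma\hat c_i$ for all $i,o$.*

This implies error at most $\gamma$ on expected rewards and costs, which is the measure used by Anonymous (2027).

An algorithm maps the rewards and the prediction to a distribution over contracts. The agent sees the realized contract before acting.

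**Definition 2 (Approximation Ratio).** *An algorithm has ratio $C$ at error $\gamma$ if its expected profit is at least $\mathrm{OPT}(I)/C$ whenever the error is at most $\gamma$. We write $\rho_\gamma$ for the infimum of such $C$ over all algorithms, which may depend on $\gamma$ and $R$.*

An algorithm is *$C$-consistent* if it has ratio $C$ at error 1. It is *$C$-robust* if the same guarantee holds regardless of the error.

### 2.2 Contract Lotteries

For $0<x\le B$, define
$$\Phi(x,B)=x\big(1+\ln(B/x)\big),$$
and set $\Phi(0,B)=0$. This function is continuous and increases strictly from $0$ to $B$ as $x$ goes from $0$ to $B$. For $a\le B$, let $X(a,B)$ be the least $x\in[0,B]$ with $\Phi(x,B)\ge a$. Since $\Phi(x,B)\ge x$, we have $X(a,B)\le\max\{a,0\}$.

Let $\rho>1$ solve $(\rho-1)e^\rho=Q$, and put
$$\psi(x)=\frac{1+\Phi(x,Q)}{1+x}.$$
The derivative of $\psi$ has the sign of $\ln(Q/x)-1-x$. Hence $\rho-1$ is the unique maximizer of $\psi$, and
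$$\Phi(\rho-1,Q)=\rho^2-1<Q,\qquad \psi(\rho-1)=\rho. \tag{2}$$

**Definition 3 (Anchored Lottery).** *For a contract $t$ and $m\in(0,1)$, the lottery $L(t,m)$ draws $\mu\in[m,1]$ with density $1/(\mu\ln(1/m))$ and offers $(1-\mu)y+\mu t$. The lottery $L(t,1)$ offers $t$.*

**Lemma 1.** *Let $V(\mu)$ be the agent's utility under $(1-\mu)y+\mu t$. For $m\in(0,1)$, the expected net profit of $L(t,m)$ is $(V(m)-V(1))/\ln(1/m)$.*

Anchoring at $t=0$ requires no prediction.

**Proposition 1.** *For $0<z\le\rho-1$, the lottery $L(0,z/Q)$ has expected profit at least $\mathrm{OPT}/\psi(z)$ whenever $\mathrm{OPT}\le1+\Phi(z,Q)$. For $z=\rho-1$, it has expected profit at least $\mathrm{OPT}/\rho$ on every instance.*

The robustness lower bound of $R$ in Anonymous (2027) concerns deterministic linear contracts, so it does not apply to this lottery.

## 3 The Conflict between Consistency and Robustness

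Our hard instances are built from sequences of actions whose welfare is large but hard to extract.

**Lemma 2 (Ladder).** *Let $0<x<B\le Q$ and $a<\Phi(x,B)$. There are pairs $(q_j,c_j)$, called rungs, with $0=q_0<q_1<\dots<q_n=Q$, $q_1=xQ/B$, $c_0=0$ and*
$$c_j-c_{j-1}=(1-x/q_j)(q_j-q_{j-1}), \tag{3}$$
*such that $(1-B/Q)q_j\le c_j\le q_j$ for all $j$. Moreover, $x=w_1\le\dots\le w_n\le\Phi(x,B)$ and $w_n>a$.*

We call this an $(x,B,a)$-ladder.

**Observation 1.** *Suppose a contract pays rungs $j-1$ and $j$ the amounts $b+\sigma q_{j-1}$ and $b+\sigma q_j$, where $b\ge0$. Suppose also that the cost increment between them is at least the value in (3). If the agent chooses rung $j$, then $\sigma\ge1-x/q_j$, so the net profit is at most $x$.*

Now add a rare outcome whose probability is proportional to the agent's cost. By paying on it, the principal can reimburse the cost and keep all the welfare. This is her only way to earn net profit above $x$, and it exposes her to any error in the rare probability.

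**Theorem 1 (Impossibility Result).** *Suppose an algorithm is $C$-consistent with $1\le C<\rho$. For every $\gamma>1$ and $\epsilon>0$, there are a prediction and a true instance with error at most $\gamma$ on which its expected profit is at most*
$$R-\gamma\cdot\frac{\rho-C}{C(\rho-1)}\,(R-\rho^2)+\epsilon .$$
*Both have three outcomes and no dominated actions, and they agree on all costs and expected rewards.*

**Remark 1 (Consistency and Robustness).** The bound tends to $-\infty$ as $\gamma$ grows. Thus every algorithm with finite robustness has consistency at least $\rho$, and the lottery of Proposition 1 is optimal in both respects. The theorem also shows that exact knowledge of costs and expected rewards alone cannot give a ratio below $\rho$. This is why we predict outcome distributions.

## 4 Anchored Lottery Search

By Theorem 1, predictions can help only if their error is bounded. From now on the algorithm knows a bound $\gamma$. Put $g=\gamma^2$, and for $v\in[0,Q]$ define
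$$A(v)=Q-g(Q-v),\qquad B(v)=Q-g^{-3}(Q-v).$$
Then $A(v)\le v\le B(v)\le Q$.

**Definition 4 (Admissible Pair).** *A pair $(x,v)$ with $0\le x\le v\le Q$ is admissible if*
$$v\le\Phi(x,Q)\qquad\text{and}\qquad A(v)\le\Phi(x,B(v)). \tag{4}$$
*Let $M_\gamma$ be the maximum of $(1+v)/(1+x)$ over the compact set of admissible pairs.*

Here $v$ represents the optimal net profit and $x$ the algorithm's net profit. The two constraints correspond to two lotteries. One is anchored at zero, and the other at a contract computed from the prediction.

To find the second anchor, we solve a linear program $\mathrm{LP}_i$ for each action $i$. It maximizes $v\in[0,Q]$ over $t\ge0$ and $u\in\mathbb R$, subject to
$$\gamma\hat T_j-\hat c_j/\gamma\le u\quad\text{for all }j, \tag{5}$$
$$Q-\gamma(Q-\hat w_i)\ge u+A(v), \tag{6}$$
$$\hat T_i/\gamma-\gamma\hat c_i\ge u+A(v)-B(v). \tag{7}$$
Constraint (5) caps the agent's true utility under $t$. Constraints (6) and (7) bound the true welfare and utility of action $i$ from below.

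> **Algorithm 1: Anchored Lottery Search**
>
> **Require:** $\gamma$, $R$, the rewards and the prediction.
>
> 1. Among the feasible programs $\mathrm{LP}_i$, take a solution $(\bar v,t,u)$ of largest value.
> 2. If $\bar v=0$, return the zero contract.
> 3. Set $x_0\leftarrow X(\bar v,Q)$ and $x_1\leftarrow X(A(\bar v),B(\bar v))$.
> 4. If $x_1\ge x_0$, return $L(t,x_1/B(\bar v))$.
> 5. Otherwise, return $L(0,\min\{x_0,\rho-1\}/Q)$.

The first two lemmas below show that $\bar v$ bounds the optimum and certifies a profit. The third handles the choice in Step 5.

**Lemma 3.** *If the error is at most $\gamma$, then some $\mathrm{LP}_i$ is feasible and $\bar v\ge\mathrm{OPT}-1$.*

**Lemma 4.** *If the error is at most $\gamma$ and $x_1>0$, then $L(t,x_1/B(\bar v))$ has expected net profit at least $x_1$.*

**Lemma 5.** *Let $0<x<Q$ and $v=\Phi(x,Q)$. The pair $(x,v)$ is admissible if and only if*
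$$(g-1)(Q-v)\ge x\ln\big(Q/B(v)\big). \tag{8}$$
*In that case, $(z,\Phi(z,Q))$ is admissible for every $z\in(0,x]$.*

**Theorem 2 (Approximation Ratio).** *For every $\gamma\ge1$ and $R>1$, Algorithm 1 has ratio $M_\gamma$ at error $\gamma$.*

*Proof.* By Lemma 3, $\mathrm{OPT}\le1+\bar v$. If $\bar v=0$, the zero contract is optimal. Otherwise $x_0>0$, and $(\max\{x_0,x_1\},\bar v)$ is admissible. There are two cases.

(i) Suppose $x_1\ge x_0$. By Lemma 4, the ratio is at most $(1+\bar v)/(1+x_1)\le M_\gamma$.

(ii) Suppose $x_1<x_0$. Then $\bar v<Q$, since $\bar v=Q$ would give $x_0=x_1=Q$. Hence $x_0<Q$ and $\bar v=\Phi(x_0,Q)$. Let $z=\min\{x_0,\rho-1\}$. Proposition 1 bounds the ratio by $\psi(z)$. Lemma 5 shows that $(z,\Phi(z,Q))$ is admissible, so $\psi(z)\le M_\gamma$. □

## 5 A Matching Lower Bound

We now turn each admissible pair into a hard instance. The prediction describes many symmetric ladders, each with its own identifying outcome. In truth, only one of them is worth targeting. An additional action collects the payments on all identifying outcomes, which prevents the principal from targeting every ladder at once.

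Let $\gamma>1$ and $0<x<v<Q$, with both inequalities in (4) strict. Fix an integer $K$ with $1-g/K\ge1/\gamma$. The outcomes are a failure $f$ of reward 1 and successes $s_0,s_1,\dots,s_K$ of reward $R$. A rung with value $q$ succeeds with probability $q/Q$. The actions are as follows.

- **Idle action.** It has zero cost and always fails. It serves as rung 0 of every ladder.
- **Plain ladder.** This is an $(x,Q,v)$-ladder whose successes are all $s_0$. Its top rung costs $Q-v-\xi$ for some $\xi>0$, independent of $K$.
- **Collector.** It costs $Q$, and its outcome is uniform on $s_1,\dots,s_K$.
- **Flagged ladders.** Take $K$ copies of an $(x,B(v),A(v))$-ladder $(q_j,c_j)_{j\le n}$. Each copy has a state $\theta\in\{1,\gamma,g\}$. A success of copy $k$ is $s_k$ or $s_0$, and its rungs are modified as in the table.

| Rung | Cost | Probability of $s_k$ given success |
|---|---|---|
| $1\le j<n$ | $\min\{\theta c_j,\,Q\}$ | $1/(\theta K)$ |
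| $j=n$ | $\min\{g(Q-v)/\theta,\,Q\}$ | $\theta/K$ |

In the prediction, every copy has state $\gamma$. In the true instance $I_k$, copy $k$ has state $g$ and all other copies have state 1.

The entries of the table change by a factor of at most $\gamma$. The conditional probabilities of $s_0$ lie in $[1/\gamma,1]$, so they do too. Hence every $I_k$ has error at most $\gamma$.

**Lemma 6.** *For every $k$, $\mathrm{OPT}(I_k)\ge1+v$.*

**Lemma 7.** *The net profit of any contract, averaged over $I_1,\dots,I_K$, is at most $x+2gQ^2/(\xi K)$.*

**Theorem 3 (Exact Ratio).** *For every $\gamma\ge1$ and $R>1$, we have $\rho_\gamma=M_\gamma$. The lower bound holds even if all expected rewards are predicted exactly.*

*Proof.* Theorem 2 gives $\rho_\gamma\le M_\gamma$. Since $\rho_\gamma\ge1$, it remains to treat admissible pairs with $x<v$. For such a pair, (4) forces $\gamma>1$, $x>0$ and $v<Q$.

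Replace $x$ by any $x'\in(x,v)$, which makes both inequalities strict, and apply the construction. An algorithm uses the same distribution on every $I_k$. By Lemma 7, its expected profit on some $I_k$ is at most $1+x'+2gQ^2/(\xi K)$. By Lemma 6, the optimum there is at least $1+v$. Letting $K\to\infty$ and then $x'\downarrow x$ gives $\rho_\gamma\ge(1+v)/(1+x)$. □

**Corollary 1.** *Let $D=(\gamma^2-1)(R-1)$.*

*(1) We always have $\rho_\gamma\le\min\{\rho,\,1+D+2\sqrt D\}$. For fixed $R$ and $\gamma\downarrow1$,*
$$\rho_\gamma=1+(2+o(1))\,\frac{R-1}{\sqrt R}\sqrt{\gamma-1}.$$

*(2) We have $\rho_\gamma=\rho$ if and only if $\gamma\ge\gamma_*$, where $\gamma_*>1$ is the unique solution of*
$$(\gamma^2-1)(R-\rho^2)=(\rho-1)\ln\frac{Q}{Q-\gamma^{-6}(R-\rho^2)}. \tag{9}$$
*Moreover, $\gamma_*^2\le\frac{R-\rho}{R-\rho^2}$, and $\gamma_*=1+(1+o(1))\frac{\ln^2R}{2R}$ as $R\to\infty$.*

*(3) If $D\to\infty$ and $R\to\infty$, then*
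$$\frac1{\rho_\gamma}=(1+o(1))\Big(\frac1D+\frac1{\ln R}\Big).$$

**Remark 2 (Worthless Predictions).** For $R=10^4$, we have $\rho\approx7.36$ and $\gamma_*<1.0024$. A principal who knows every cost and probability to within $0.25\%$ then has the same worst-case ratio as one who knows only the rewards.

The construction for Theorem 3 uses dominated actions. The collapse to $\rho$ does not need them.

**Proposition 2.** *If $\gamma^2\ge\frac{R-\rho}{R-\rho^2}$, no algorithm has ratio below $\rho$ at error $\gamma$, even when neither the prediction nor the true instance has dominated actions.*

## 6 Conclusions

The combination of consistency and robustness available for linear contracts does not extend to general contracts. Any improvement on the prediction-free ratio requires a bound on the error. Given such a bound, we have determined the optimal ratio exactly, together with the accuracy at which predictions stop helping.

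**Open Questions.** Our lower bounds use many actions and large payments, and Theorem 3 also uses many outcomes. The optimal ratio remains open when these are bounded, and for $\gamma$ below the threshold of Proposition 2 when dominated actions are excluded. It would also be interesting to study menus of contracts, which may let the agent reveal which ladder is worth targeting.

## A Omitted Proofs

### A.1 Proof of Lemma 1

Let $\pi_j=q_j-T_j$. Under $(1-\mu)y+\mu t$, action $j$ gives utility $w_j-\mu\pi_j$ and net profit $\mu\pi_j$. Thus $V$ is piecewise linear, and the net profit equals $-\mu V'(\mu)$ at all but finitely many points. Integrating against $1/(\mu\ln(1/m))$ proves the claim. □

### A.2 Proof of Proposition 1

Let $v=\mathrm{OPT}-1$ and $\Lambda=\ln(Q/z)$. Since $z\le\rho-1$, we have $\Lambda\ge1+z$.

For $t=0$, we have $V(1)=0$ and $V(z/Q)\ge0$. By (1), some action has $w_i\ge v$, so also $V(z/Q)\ge v-z$. By Lemma 1, the expected profit is at least $1+\max\{v-z,0\}/\Lambda$.

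If $v\le z$, the ratio is at most $1+z$. If $v\ge z$, it is at most
$$\frac{(1+z)+(v-z)}{1+(v-z)/\Lambda}.$$
This is a weighted average of $1+z$ and $\Lambda$, and the weight on $\Lambda$ grows with $v$. It therefore starts at $1+z$ and is nondecreasing. At $v=\Phi(z,Q)=z+z\Lambda$ it equals $\psi(z)$, which proves the first claim. For $z=\rho-1$, both $1+z$ and $\Lambda$ equal $\rho$, which proves the second. □

### A.3 Proof of Lemma 2

For $n\ge2$, let $q_1,\dots,q_n$ be the geometric sequence from $xQ/B$ to $Q$, and define the costs by (3). Each factor $1-x/q_j$ lies in $[1-B/Q,1]$, which gives the bounds on $c_j$.

Also $w_j-w_{j-1}=x(1-q_{j-1}/q_j)$, so for $j\ge1$,
$$w_j=x\Big(1+(j-1)\big(1-(x/B)^{1/(n-1)}\big)\Big).$$
Since $1-e^{-s}\le s$, we have $w_n\le\Phi(x,B)$. Moreover $w_n\to\Phi(x,B)$ as $n\to\infty$, so $w_n>a$ for large $n$. □

### A.4 Proof of Theorem 1

Let $x=\rho-1$ and $a<\rho^2-1$. The actions are rungs $1,\dots,n$ of an $(x,Q,a)$-ladder. Here $q_1=x$ and $c_1=0$. Rewards and costs increase strictly, so no action is dominated.

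Outcomes $0,1,2$ have rewards $1,R,R$. Put $\delta=1/((\gamma+1)Q)$. In the instance $J_\theta$, rung $j$ has outcome distribution
$$\big(1-q_j/Q,\ \ q_j/Q-\theta\delta c_j,\ \ \theta\delta c_j\big).$$
The prediction is $J_1$. Since $c_j\le q_j$, we have $q_j/Q\ge(\gamma+1)\delta c_j$. It follows that
$$\gamma\,(q_j/Q-\gamma\delta c_j)\ge q_j/Q-\delta c_j\ge0.$$
So $J_\gamma$ is a valid instance with error at most $\gamma$, and it has the same costs and expected rewards as $J_1$.

*Consistency forces a large payment on outcome 2.* In $J_1$, a contract pays $T_j=t_0+\sigma q_j+\nu c_j$, where $\sigma=(t_1-t_0)/Q$ and $\nu=\delta(t_2-t_1)$. If the agent chooses rung 1, the net profit is at most $x$. If he chooses $j\ge2$, comparison with rung $j-1$ gives $\sigma\ge(1-\nu)(1-x/q_j)$. Then
$$q_j-T_j\le q_j-(1-\nu)(q_j-x)-\nu c_j=x+\nu(w_j-x).$$
We have $\nu\le\delta t_2$ and $0\le w_j-x\le\rho(\rho-1)$. In both cases, the profit is therefore at most $\rho+\delta t_2\,\rho(\rho-1)$.

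The contract $(0,0,1/\delta)$ reimburses every action exactly, so $\mathrm{OPT}(J_1)\ge1+w_n$. Consistency now gives
$$\mathbb E[\delta t_2]\ge\frac{(1+w_n)/C-\rho}{\rho(\rho-1)}. \tag{10}$$

*That payment causes a loss.* In $J_\gamma$, rung $n$ gives the agent at least $\gamma\delta t_2c_n-c_n$. By (1), the profit is at most
$$1+w_n-(\gamma\delta t_2c_n-c_n)=R-\gamma c_n\,\delta t_2.$$
Take expectations and apply (10). As $a\uparrow\rho^2-1$, we have $w_n\to\rho^2-1$ and $c_n\to R-\rho^2$. The right side of (10) tends to $(\rho-C)/(C(\rho-1))$, and the theorem follows. □

### A.5 Proofs of Lemmas 3 and 4

The quantity
$$Q-w_i=\sum_oF_{io}(Q-y_o)+c_i$$
is a nonnegative combination of probabilities and a cost. It is therefore within a factor $\gamma$ of $Q-\hat w_i$. Likewise, the expected payments of any contract are within a factor $\gamma$ of their predictions.

*Proof of Lemma 3.* Let $t^*$ be an optimal contract for the true instance. Suppose it incentivizes action $i$, with utility $U\ge0$ and net profit $v$. Then $w_i=v+U$, $c_i=T_i^*-U$ and $T_i^*\le Q-v$.

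We check that this $v$, together with $t=t^*/g^2$ and $u=U/g$, is feasible for $\mathrm{LP}_i$. For (5),
$$\gamma\hat T_j-\hat c_j/\gamma\le(T_j^*-c_j)/g\le u.$$
For (6),
$$Q-\gamma(Q-\hat w_i)\ge Q-g(Q-v-U)=A(v)+gU\ge A(v)+u.$$
For (7),
$$\hat T_i/\gamma-\gamma\hat c_i\ge g^{-3}T_i^*-g(T_i^*-U)\ge u-(g-g^{-3})(Q-v)=u+A(v)-B(v).\qquad\square$$

*Proof of Lemma 4.* Write $A=A(\bar v)$, $B=B(\bar v)$ and $m=x_1/B$. Let $i$ index the selected program. In the true instance, (5)–(7) give
$$V(1)\le u,\qquad w_i\ge u+A,\qquad T_i-c_i\ge u+A-B.$$
Since $x_1>0$, we have $A=\Phi(x_1,B)$.

If $m<1$, then
$$V(m)-V(1)\ge(1-m)w_i+m(T_i-c_i)-u\ge A-mB=x_1\ln(1/m),$$
and Lemma 1 applies.

If $m=1$, then $A=B=x_1$. Action $i$ has utility exactly $u$ and is a best response. The net profit is at least $w_i-u\ge x_1$. □

### A.6 Proof of Lemma 5

The first inequality in (4) holds with equality. Also $A(v)=v-(g-1)(Q-v)$ and $\Phi(x,B(v))=v-x\ln(Q/B(v))$. So the second inequality is (8).

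Next,
$$\ln\frac Q{B(v)}=\int_0^{g^{-3}}\frac{Q-v}{(1-s)Q+sv}\,ds.$$
Dividing (8) by $Q-v>0$ therefore gives the equivalent condition
$$g-1\ge\int_0^{g^{-3}}\frac{ds}{(1-s)Q/x+s\,(1+\ln(Q/x))}.$$
The integrand increases with $x$, so the condition continues to hold when $x$ decreases. □

### A.7 Proof of Lemma 6

Pay $K(Q-v)/g$ on $s_k$ and nothing elsewhere. The top rung of copy $k$ receives $Q-v$, which equals its cost. By Lemma 2, a lower rung $j$ of that copy receives
$$\frac{q_j}{Q}\cdot\frac{Q-v}{g^2}=g\Big(1-\frac{B(v)}Q\Big)q_j\le\min\{gc_j,Q\},$$
which is at most its cost. The collector receives $(Q-v)/g<Q$, and all other actions receive nothing.

Thus the top rung of copy $k$ is a best response. It gives net profit $v$. □

### A.8 Proof of Lemma 7

Fix a contract and put $b_k=t_{s_k}/K$ for $k\ge1$. The collector's utility is $\sum_kb_k-Q$. If $\sum_kb_k>2Q$, then (1) shows that the net profit is negative in every $I_k$.

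Otherwise, at most $2gQ/\xi$ indices satisfy $gb_k\ge\xi$, and each of them gives net profit at most $Q$. It suffices to show that every remaining index $k$ gives net profit at most $x$.

In such an instance $I_k$, the top rung of copy $k$ has utility at most
$$t_{s_0}+gb_k-(Q-v)<t_{s_0}-(Q-v-\xi).$$
The right side is the utility of the top rung of the plain ladder. So the top rung of copy $k$ is not chosen. By (1), the idle action and all actions of cost $Q$ give net profit at most 0.

Any other chosen action is a rung $j\ge1$ of cost below $Q$. Rung $j-1$ of the same ladder is either idle or has the same outcome distribution conditional on success. The two rungs are therefore paid $t_f+\sigma q_{j-1}$ and $t_f+\sigma q_j$ for a common $\sigma$.

Their cost increment is at least the value in (3), as the following cases show.

(i) In the plain ladder, and below the top of a copy in state 1, the costs are unmodified.

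(ii) At the top of a copy in state 1, the cost is $g(Q-v)=Q-A(v)>c_n$, while the preceding cost is $c_{n-1}$.

(iii) Below the top of copy $k$, the increment is $g(c_j-c_{j-1})\ge c_j-c_{j-1}$.

Observation 1 now bounds the net profit by $x$. □

### A.9 Proof of Corollary 1

Put $\kappa=g-g^{-3}\le4(g-1)$, and abbreviate $A=A(v)$ and $B=B(v)$. Then $B-A=\kappa(Q-v)\le4D$ and $v-A\le D$.

*Statement (1).* Proposition 1 gives $\rho_\gamma\le\rho$. For an admissible pair, the inequality $\ln s\le2(\sqrt s-1)$ gives $A\le2\sqrt{xB}-x$. Thus $(\sqrt B-\sqrt x)^2\le B-A\le4D$, and so $A\le x+4\sqrt{xD}$. Hence
$$v\le x+D+4\sqrt{xD}. \tag{11}$$
Since $\sqrt x/(1+x)\le1/2$, we obtain $\rho_\gamma\le1+D+2\sqrt D$.

Now fix $R$ and let $\gamma\downarrow1$. Then $\kappa\sim8(\gamma-1)$ and $0\le B-v\le\kappa Q$. For $x>0$, the second constraint in (4) is
$$\int_x^B\frac{s-x}{s}\,ds\le\kappa(Q-v).$$
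The integral lies between $(B-x)^2/(2B)$ and $(B-x)^2/(2x)$. The lower estimate gives $v-x\le\sqrt{2\kappa B(Q-v)}$. Therefore, uniformly over admissible pairs,
$$\frac{v-x}{1+x}\le\sqrt{2\kappa}\,\Big(\frac{\sqrt{v(Q-v)}}{1+v}+o(1)\Big).$$
The fraction on the right has maximum $Q/(2\sqrt R)$, attained at $v=Q/(Q+2)$.

Conversely, take this $v$ and $x=v-(1-\epsilon)\sqrt{2\kappa v(Q-v)}$, with $\epsilon\in(0,1)$ fixed. For small $\kappa$, the upper estimate on the integral verifies the second constraint. The first holds because $\Phi(x,Q)\to\Phi(v,Q)>v$. Thus $\rho_\gamma-1\sim\sqrt{2\kappa}\,Q/(2\sqrt R)$, as claimed.

*Statement (2).* An admissible pair has value at most $\psi(x)$, with equality only if $v=\Phi(x,Q)$. By (2), $M_\gamma=\rho$ exactly when $(\rho-1,\rho^2-1)$ is admissible. By Lemma 5, this means that the left side of (9) is at least the right side. For $\gamma\ge1$, the left side increases from 0 to infinity, while the right side is positive and decreasing. This gives the unique threshold.

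Here $B\ge\rho-1$, so the right side of (9) is at most $\rho(\rho-1)$. This yields the stated bound on $\gamma_*^2$. At $\gamma_*$ we then have
$$B\le\rho^2-1+3(g-1)(R-\rho^2)\le4\rho^2.$$
So the right side of (9) lies between $(\rho-1)\ln(Q/(4\rho^2))$ and $\rho(\rho-1)$. Both are asymptotic to $\ln^2R$, which gives the formula for $\gamma_*$.

*Statement (3).* We first bound $1/\rho_\gamma$ from above. If $\gamma\ge\gamma_*$, then $1/\rho_\gamma=1/\rho\sim1/\ln R$.

If $\gamma<\gamma_*$, then $g\to1$ and $D=O(\ln^2R)$. Take $v=D/g$ and $x=X(v,Q)$. This pair is admissible because $A(v)=0$. Since $x\le v=O(\ln^2R)$, we have $v=\Phi(x,Q)\ge(1-o(1))\,x\ln R$. Also $1/\rho_\gamma\le(1+x)/v$. In both cases,
$$1/\rho_\gamma\le(1+o(1))(1/D+1/\ln R).$$

In particular $\rho_\gamma\to\infty$, so a maximizing pair has $v\to\infty$ and $x=o(v)$. Then (11) gives $v\le(1+o(1))D$. Since $x(1-\ln x)\le1$, we also have $v\le\Phi(x,Q)\le x\ln R+1$. Together these give
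$$\frac{1+x}{1+v}\ge(1-o(1))\Big(\frac1D+\frac1{\ln R}\Big).\qquad\square$$

### A.10 Proof of Proposition 2

Let $x=\rho-1$ and fix $v\in(x,\rho^2-1)$. The assumption on $\gamma$ gives $g(Q-v)>Q-x$. Take an $(x,Q,v)$-ladder, and write its top cost as $Q-v-\xi$. Choose $K\ge2$ and a small $\zeta>0$ with $\zeta\le\min\{1/4,\xi/(8Q)\}$.

Use the outcomes and the collector of Section 5. Delete rung 0 of the ladder, multiply all its $q_j$ and $c_j$ by $1-2\zeta$, and send its successes to $s_0$. Rung 1 has zero cost and $q_1\le x$. Observation 1 applies to the higher rungs. Thus any chosen rung gives net profit at most $x$.

Next, choose
$$Q-x<d_1<\dots<d_K<\min\{Q,g(Q-v)\},\qquad \zeta>\zeta_1>\dots>\zeta_K>\zeta/\gamma,$$
and add $K$ candidate actions. In the prediction, candidate $l$ costs $\sqrt{d_l(Q-v)}$. It produces $f$ with probability $\zeta_l$, produces $s_l$ with probability $1/K$, and produces $s_0$ otherwise.

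In the true instance $I_k$, each candidate $l\ne k$ costs $d_l$. Candidate $k$ costs $Q-v$, and its failure probability rises to $\zeta$ at the expense of $s_0$. For sufficiently small $\zeta$, independently of $K$, the error is at most $\gamma$.

In the prediction and in every $I_k$, rewards and costs increase strictly in the same order: the ladder, the candidates, and the collector. In $I_k$, candidate $k$ comes first among the candidates. So no action is dominated.

Paying $K(Q-v)$ on $s_k$ alone makes candidate $k$ a best response. Hence $\mathrm{OPT}(I_k)\ge1+v-\zeta Q$.

Now fix any contract and put $b_l=t_{s_l}/K$. If $\sum_lb_l>2Q$ or $t_{s_0}>4Q$, then the collector or the top rung has utility above $Q$, and the net profit is negative. Otherwise, in $I_k$, the utility of candidate $k$ exceeds that of the top rung by at most
$$b_k+\zeta t_{s_0}-\xi\le b_k-\xi/2.$$
Candidate $k$ is therefore chosen for at most $4Q/\xi$ indices $k$. The other candidates and the collector have $w_i<x$. So the average net profit is at most $x+4Q^2/(\xi K)$.

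As in Theorem 3, this bounds the expected net profit of any algorithm on some $I_k$. Letting $K\to\infty$, then $\zeta\downarrow0$, and then $v\uparrow\rho^2-1$ gives the lower bound $\rho^2/\rho=\rho$. □
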